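\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Moroccan Public Procurement Game with Uncertain Participation Can Have No Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Morocco awards public contracts to the bid closest from below to the midpoint between the buyer's estimate and the average bid. Two bidders who maximize their probability of winning have explicit mixed equilibria. We show that uncertainty about the number of such bidders can leave no equilibrium at all. For every $N\geq3$, if each of $N$ firms takes part independently with a sufficiently small positive probability, the game has no Nash equilibrium, symmetric or not, and no sufficiently accurate approximate one. For symmetric equilibria the range is explicit: none exists if a bidder may face several rivals but expects fewer than $\sqrt2$ times the probability of facing exactly one. Finally, when all $N$ firms take part and maximize profit with known costs, we prove that an equilibrium exists if at least two costs are at most the estimate and at least one exceeds it. We do not settle existence in the game without costs when $N\geq3$ is known.
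\end{abstract}

\section{Introduction}

Since the decree of March 2023 \citep{Decree}, Moroccan tenders for works and services have been decided by comparing the bids with a \emph{reference price}
\begin{align}
P=\frac{E+\bar x}{2},
\end{align}
in which $E$ is the buyer's estimate and $\bar x$ is the mean of the bids received. The winner is determined as follows:
\begin{enumerate}[label=\textit{(\arabic*)}]
\item Only bids in an interval $[A,B]$, with $A<E<B$, are considered.
\item The highest bid that does not exceed $P$ wins.
\item If all bids exceed $P$, the lowest one wins.
\item Equal winning bids are separated by a fair lottery.
\end{enumerate}

\citet{Riane1} turned this rule into a game in which each bidder maximizes the probability of winning, and found two explicit equilibria for two bidders. That paper also states an existence theorem for $N\geq3$, but its sequel \citep{Riane2} lists the question as open. The sequel introduces known costs. It proves existence when at most two costs are below $E$, and in some further cases, and leaves open the case of three or more comparable costs below $E$. The rule belongs to the family of average-bid auctions, on which see \citet{Decarolis}.

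Both papers assume that the number of bidders is known. In a sealed-bid tender it usually is not, and auction theory commonly treats it as random \citep{McAfee,Myerson}. One might expect this to be harmless, since averaging over the set of participants keeps the game symmetric and constant-sum and creates no new kind of discontinuity.

Existence in discontinuous games is usually proved with the theorems of \citet{DM} and \citet{Reny}, or with the endogenous sharing rules of \citet{SZ}. It can fail, as shown by \citet{SW} for a zero-sum game on the square and by \citet{Jackson} for auctions with both private and common values. The closest precedent for our argument is Silverman's game, in which the larger of two numbers wins unless it is too many times larger. On an interval, that game has optimal strategies only for exceptional values of its parameters \citep{Evans,Heuer}. The two-bidder Moroccan game is essentially one of these exceptional cases.

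In this paper we show that the Moroccan rule, left unchanged, can fail to have an equilibrium in thin markets. For bidders who maximize their probability of winning, we prove three results.
\begin{enumerate}
\item Let $\pi_n$ be the probability that a bidder faces $n$ rivals. If
\[
\pi_1<\sum_n n\pi_n<\sqrt2\,\pi_1,
\]
there is no symmetric equilibrium (Theorem~\ref{thm:sym}). For example, this holds if a bidder faces one or two rivals and the probability of two is positive and at most $17\%$.
\item For every $N\geq3$, if $N$ firms take part independently with a small enough probability $p>0$, there is no equilibrium, symmetric or not (Theorem~\ref{thm:main}). Our bound on $p$ is not explicit.
\item The same holds for $p=\theta/N$ whenever $0<\theta<\frac12\ln2$ and $N$ is large enough (Corollary~\ref{cor:pool}).
\end{enumerate}
In each case, sufficiently accurate approximate equilibria of the same kind fail to exist as well.

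The reason is the following. Measure a bid by its discount $u$ from $E$. With two bidders, equilibrium discounts come in pairs $(u,3u)$, on which the gains and losses from a small deviation cancel exactly. The possibility of further rivals makes the smallest of these discounts more attractive than the largest, so the support must widen. A wider support contains triples $(u,3u,9u)$, on which the gains outweigh the losses by a factor $\sqrt2$. No support is therefore of the right width.

We also prove a positive result for the model with costs of \citet{Riane2}, in which all $N$ firms take part. An equilibrium exists if at least two costs are at most $E$ and at least one exceeds $E$ (Theorem~\ref{thm:cost}). Together with the result of that paper, this gives existence for every cost profile outside $[A,E]^N$. The original problem, with no costs and a known $N\geq3$, is not solved here. Our results show that a proof of existence for it must use a property that is lost under random participation.

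The paper proceeds as follows.

Section~\ref{sec:model} defines the game with uncertain participation.

Section~\ref{sec:two} collects the facts we need about two players.

Section~\ref{sec:sym} rules out symmetric equilibria.

Section~\ref{sec:N} rules out all equilibria of the $N$-player game with rare participation.

Section~\ref{sec:cost} proves the existence theorem with costs.

\section{The Game with Uncertain Participation}\label{sec:model}

From now on we identify a price $\xi$ with its discount $9(E-\xi)/(E-A)$. Bids then lie in $[-b,9]$, where $b=9(B-E)/(E-A)$. The prices $A$, $(A+2E)/3$, $(A+8E)/9$ and $E$ become $9$, $3$, $1$ and $0$. The reference price becomes
\[
T=\text{half the mean of the submitted bids}.
\]
Call a bid \emph{eligible} if it is at least $T$. The smallest eligible bid wins, and if there is none, the largest bid wins. The largest bid is eligible whenever it is nonnegative. A bid $x$ facing rival bids $\mathbf u=(u_1,\dots,u_n)$ is eligible if and only if
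\begin{align}\label{eq:elig}
u_1+\dots+u_n\leq(2n+1)x.
\end{align}

Let $g(x;\mathbf u)$ be the probability that $x$ wins, with $g=1$ when $n=0$. When an argument of $g$ is replaced by a probability measure, we take the expectation, with independent draws. We write $\mu(x,y)$, $\mu[x,y]$ and so on for the masses of intervals.

\begin{definition}\textbf{The $N$-player game.}
In $\Gamma(N,p)$, each of $N$ firms takes part independently with probability $p$, without observing which others do. A strategy of firm $i$ is a Borel probability measure $\mu_i$ on $[-b,9]$. If the firm takes part and bids $x$, it wins with probability
\begin{align}\label{eq:Wi}
W_i(x)=\sum_{S\subset\{1,\dots,N\}\setminus\{i\}}p^{|S|}(1-p)^{N-1-|S|}\,g\big(x;(\mu_j)_{j\in S}\big).
\end{align}
A profile is a \emph{$\delta$-equilibrium} if $\sup W_i\leq\int W_i\,d\mu_i+\delta$ for all $i$.
\end{definition}

Nash equilibria are the $0$-equilibria, and $\Gamma(N,1)$ is the game of \citet{Riane1}.

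\begin{definition}\textbf{The symmetric game.}
Let $\pi=(\pi_n)_{n\geq0}$ be the law of the number of rivals, with mean $M=\sum_n n\pi_n$. If all rivals use $\mu$, the bid $x$ wins with probability
\[
W(x)=\sum_{n\geq0}\pi_n\,g(x;\mu^{\otimes n}).
\]
We call $\mu$ a \emph{symmetric $\delta$-equilibrium} for $\pi$ if $\sup W\leq\int W\,d\mu+\delta$.
\end{definition}

When $\pi$ is binomial with parameters $N-1$ and $p$, these are the symmetric $\delta$-equilibria of $\Gamma(N,p)$.

The following lemma says that increasing a bid can hurt only by crossing a rival.

\begin{lemma}\label{lem:mono}
If $x<y$, then $g(y;\mathbf u)\geq g(x;\mathbf u)-\#\{j: x\leq u_j\leq y\}$.
\end{lemma}

\begin{proof}
We may assume that no rival lies in $[x,y]$ and that $x$ wins. Replacing $x$ by $y$ raises $T$, so ineligible rivals stay ineligible. If $x$ is eligible, so is $y$ by \eqref{eq:elig}, and all rivals below $y$ are ineligible. If $x$ is not eligible, all rivals are ineligible and smaller than $x$. In both cases $y$ wins.
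\end{proof}

\section{The Two-Player Version}\label{sec:two}

Against a single rival $y\neq x$, a bid $x>0$ wins if and only if $y<x/3$ or $x<y\leq3x$. A bid $x\leq0$ wins if and only if $y<x$. Hence
\begin{align}\label{eq:two}
g(x;\mu)=\mu(-\infty,x/3)+\mu(x,3x]+\tfrac12\mu\{x\}\qquad(x>0).
\end{align}
For positive bids, and in the variable $1/x$, this is Silverman's game with threshold $3$ and penalty $1$, up to the convention on the boundary. From \eqref{eq:two} we get, for $0<x<y\leq9$,
\begin{align}\label{eq:incr}
g(y;\mu)-g(x;\mu)\geq\mu(3x,3y)+\mu(x/3,y/3)-\mu[x,y].
\end{align}

\begin{definition}\textbf{Paired strategies.}
Let $\lambda$ be an atomless probability measure on $[1,3]$. The \emph{paired strategy} with base $\lambda$ draws $Y$ from $\lambda$ and bids $Y$ or $3Y$ with probability $\frac12$ each. We denote the set of paired strategies by $\cO$.
\end{definition}

The two equilibria of \citet{Riane1} are the paired strategies with uniform and log-uniform base. In fact every paired strategy is optimal.

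\begin{lemma}\label{lem:opt}
If $\tau\in\cO$, then $g(\tau;y)\geq\frac12$ for every $y$, and $g(\tau;y)=1$ for $y<\frac13$.
\end{lemma}

\begin{proof}
We have $\tau(y,3y]=\frac12$ for $1\leq y\leq3$. By \eqref{eq:two}, it follows that $g(y;\tau)=\frac12$ for $1\leq y\leq9$. For $y<1$ we have $g(y;\tau)\leq\tau(-\infty,3y]$, which is at most $\frac12$ and vanishes for $y<\frac13$. Finally, $g(\tau;y)=1-g(y;\tau)$.
\end{proof}

\section{The Symmetric Version}\label{sec:sym}

\subsection{The Shape of Approximate Equilibria}

In this subsection we fix $\pi$ with
\begin{align}\label{eq:thin}
M<\sqrt2\,\pi_1 .
\end{align}
The two-player case $\pi_1=1$ is included. We consider a sequence of symmetric $\delta$-equilibria $\mu$ with $\delta\to0$. The index is omitted, and $o(1)$ refers to this sequence. With $\overline W=\sup W$, every Borel set $J$ satisfies
\begin{align}\label{eq:regret}
\int_J(\overline W-W)\,d\mu\leq\delta .
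\end{align}

\begin{lemma}\label{lem:atoms}
For every $s>0$, the largest atom $\alpha(s)=\max_{x\geq s}\mu\{x\}$ tends to $0$.
\end{lemma}

\begin{proof}
Let $x\geq s$, and suppose that $x$ wins or ties for the win against $\mathbf u$. Since $x>0$, some bid is eligible. So $x\geq T$, and all rivals below $x$ are strictly below $T$. If $x>T$, every slightly smaller bid wins outright.

If $x=T$, the $n$ rival bids add up to $(2n+1)x$. One of them then exceeds $2x$ and takes a value determined by the others. This event has probability at most $n\,\alpha(2s)$.

Against a single rival who also bids $x$, a slightly smaller bid gains $\frac12$. Therefore
\[
\overline W-W(x)\geq\tfrac12\pi_1\,\mu\{x\}-M\alpha(2s).
\]
By \eqref{eq:regret} with $J=\{x\}$,
\[
\alpha(s)\Big(\tfrac12\pi_1\,\alpha(s)-M\alpha(2s)\Big)\leq\delta .
\]
Thus $\alpha(2s)\to0$ implies $\alpha(s)\to0$. As $\alpha(s)=0$ for $s>9$, finitely many steps finish the proof.
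\end{proof}

\begin{lemma}\label{lem:flat}
Let $x$, which may vary along the sequence, be such that $\mu[\frac13,x]$ is bounded away from $0$. Then $W(x)=\overline W-o(1)$. Moreover, for $x<y\leq9$,
\begin{align}\label{eq:window}
\pi_1\big(\mu(3x,3y)+\mu(x/3,y/3)\big)\leq M\,\mu(x,y)+o(1).
\end{align}
\end{lemma}

\begin{proof}
For small $\eta>0$, choose $x'\in[\frac13,x]$ with $\eta\leq\mu[x',x]\leq\eta+\alpha(\frac13)$. By \eqref{eq:regret}, some point of $[x',x]$ has payoff at least $\overline W-\delta/\eta$. Lemma~\ref{lem:mono} then gives
\[
W(x)\geq\overline W-\delta/\eta-M\big(\eta+\alpha(\tfrac13)\big).
\]
Passing to the limit along the sequence and then letting $\eta\to0$ proves the first claim.

Now use \eqref{eq:incr} for one rival and Lemma~\ref{lem:mono} for several rivals:
\[
W(y)-W(x)\geq\pi_1\big(\mu(3x,3y)+\mu(x/3,y/3)\big)-M\mu[x,y].
\]
The left side is at most $o(1)$, and the atoms at $x$ and $y$ are $o(1)$ by Lemma~\ref{lem:atoms}.
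\end{proof}

\begin{lemma}\label{lem:support}
We have $\mu[-b,1]\to0$.
\end{lemma}

\begin{proof}
Suppose first that $\mu[\frac13,1]\geq3\eta>0$ along a subsequence. By Lemma~\ref{lem:atoms} we can eventually choose $\ell\in[\frac13,1)$ with $\mu[\frac13,\ell]\geq\eta$ and $\mu(\ell,1)\geq\eta$. Put
\[
a_0=\mu(\ell,1),\qquad a_1=\mu(3\ell,3),\qquad a_2=\mu(9\ell,9).
\]
Applying \eqref{eq:window} to these three intervals gives
\begin{align*}
\pi_1a_1&\leq Ma_0+o(1),\\
\pi_1(a_0+a_2)&\leq Ma_1+o(1),\\
\pi_1a_1&\leq Ma_2+o(1).
\end{align*}
Hence $2\pi_1^2a_1\leq M^2a_1+o(1)$, and $a_1\to0$ by \eqref{eq:thin}. The second inequality then gives $a_0\to0$, a contradiction. So $\mu[\frac13,1]\to0$.

Next let $J=(-\infty,\frac13)$ and suppose $\beta=\mu(J)>0$. Against one rival, a bid in $J$ loses to every bid above $1$. Two independent bids conditioned to lie in $J$ are equally likely to win. Also,
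\[
\sum_{n\geq2}\pi_n\leq\tfrac12(M-\pi_1)<\tfrac14\pi_1 .
\]
The $\mu$-average of $W$ over $J$ is therefore at most $\pi_0+\frac12\pi_1\beta+\frac14\pi_1+o(1)$. By Lemma~\ref{lem:opt}, a paired strategy earns at least $\pi_0+\frac12\pi_1(1+\beta)$. Thus \eqref{eq:regret} gives $\beta\big(\frac14\pi_1-o(1)\big)\leq\delta$, and $\beta\to0$.
\end{proof}

\subsection{Non-Existence of Symmetric Equilibria}

\begin{theorem}\label{thm:sym}
If $\pi_1<M<\sqrt2\,\pi_1$, there is $\delta>0$ such that no symmetric $\delta$-equilibrium for $\pi$ exists.
\end{theorem}

\begin{proof}
Otherwise there is a sequence as in the previous subsection, and we may assume that it converges weakly. Let $m$ be the smallest point of the support of the limit. By Lemma~\ref{lem:support}, $m\geq1$. Put
\[
x=\max(1,\,0.9\,m).
\]
Either $x=1$ or $x<m$, so Lemmas~\ref{lem:atoms} and~\ref{lem:support} give $\mu(x,9)\to1$. Moreover, $\mu(x,1.1\,m)$ is bounded away from $0$. By Lemma~\ref{lem:flat}, $W(9)=\overline W-o(1)$. We shall show that $x$ is better than $9$ by a fixed amount.

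Consider $n\geq1$ rival bids in $(x,9)$, with maximum $u$. If the bid $9$ wins, then $u<T\leq(9+nu)/(2n+2)$, that is,
\begin{align}\label{eq:top}
u<\frac{9}{n+2}.
\end{align}
In that case the rival bids add up to less than
\[
\frac{9n}{n+2}=2n+1-\frac{2(n-1)^2}{n+2}\leq(2n+1)x .
\]
By \eqref{eq:elig}, the bid $x$ would be eligible against the same rivals, and it would win because it is the smallest. So $x$ wins whenever $9$ does, apart from an event of probability at most $M\big(1-\mu(x,9)\big)=o(1)$.

Since $M>\pi_1$, we can fix $n\geq2$ with $\pi_n>0$. It remains to find an event for $n$ rivals, of probability bounded away from $0$, on which $x$ wins and $9$ loses.

\begin{enumerate}
\item Suppose $m>\frac94$. Require all rival bids to lie in $(\max(x,\frac94),\,1.1\,m)$ and to be less than $9$. Then \eqref{eq:top} fails, and their sum is less than $(2n+1)x$.

\item Suppose $m\leq\frac94$. Inequality \eqref{eq:window} applies to $(3x,3.3\,m)$ and gives
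\[
M\mu(3x,3.3\,m)\geq\pi_1\,\mu(x,1.1\,m)-o(1).
\]
Require one rival bid to lie in $(3x,3.3\,m)$ and the others in $(x,1.1\,m)$. Then \eqref{eq:top} fails. Since $n\geq2$, the sum of the rival bids is less than
\[
1.1\,m(n+2)\leq0.9\,m(2n+1)\leq(2n+1)x.
\]
\end{enumerate}
In both cases $W(x)\geq\overline W+c-o(1)$ for some $c>0$, which is impossible.
\end{proof}

For $\Gamma(N,p)$ with $N\geq3$ and $p>0$, the hypothesis reads $(1-p)^{N-2}>1/\sqrt2$. For $N=3$ it holds for $0<p\leq0.29$. When there are always one or two rivals, it reads $0<\pi_2<3-2\sqrt2$.

\begin{remark}
If bids are restricted to a finite grid, symmetric equilibria exist. Under the hypothesis of Theorem~\ref{thm:sym}, every weak limit of such equilibria, as the mesh tends to $0$, has an atom. Indeed, the discontinuities of $g$ are negligible against atomless rivals, so an atomless limit would be an equilibrium. Bids therefore bunch, however fine the grid is.
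\end{remark}

\section{The $N$-Player Version}\label{sec:N}

We now allow the firms to use different strategies. When $p$ is small, the tenders with two bids force every firm to use nearly a paired strategy. All paired strategies do equally well against each other in those tenders, so the choice among them is decided by the tenders with three bids. We first show that this second game has no approximate equilibrium.

\subsection{Three Bids Drawn from Paired Strategies}

For $x\in[1,3]$ and $y,z\in(1,3)$, define
\[
D_x(y,z)=\sum_{\mathbf u\in\{y,3y\}\times\{z,3z\}}\big[g(x;\mathbf u)+g(3x;\mathbf u)-g(3;\mathbf u)-g(9;\mathbf u)\big].
\]
This compares the pair $(x,3x)$ with the top pair $(3,9)$. Clearly $D_x\geq-8$.

\begin{lemma}\label{lem:D}
Fix $x\in[1,3]$. The following hold for all $(y,z)$ outside finitely many lines.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $y>x$ and $z>x$, then $D_x\geq0$. If in addition $3y+z<5x$, or both $y+z<5x$ and $5z-y>9$, then $D_x\geq1$.
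\item If $y<x<z$, $4y<3z$ and $y+3z<5x$, then $D_x\geq0$. If in addition $3y+3z<5x$, then $D_x\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two rivals $0<s<s'$ and put $t=(s+s')/5$. A bid $w$ is eligible when $w\geq t$. The rival $s$ is eligible when $w\leq5s-s'$, and the rival $s'$ when $w\leq5s'-s$. Up to endpoints, the set of winning bids is therefore
\[
\begin{cases}
(t,s)\cup(5s'-s,\infty) & \text{if } s'<\frac52s,\\
(t,s)\cup(5s-s',s')\cup(5s'-s,\infty) & \text{if } \frac52s<s'<4s,\\
(t,s')\cup(5s'-s,\infty) & \text{if } s'>4s.
\end{cases}
\]
Call the finite right endpoints of these intervals \emph{exits}. Thus $s$ is an exit only if $s'<4s$, and $s'$ only if $s'>\frac52s$. Outside finitely many lines,
\begin{align*}
g(x;s,s')&\geq\ind_{\{s+s'<5x\}}-\#\{\text{exits in }(0,x)\},\\
g(3x;s,s')-g(3;s,s')&\geq-\#\{\text{exits in }(3,3x)\}.
\end{align*}

The bid $9$ wins only if $5s'-s<9$. Among the four rival pairs in $D_x$, this can happen only for $(y,z)$. It then implies $y+z<\frac92<5x$ and $5z-y<9$. Summing over the four pairs gives
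\begin{align*}
D_x\geq{}&\ind_{\{y+z<5x,\ 5z-y>9\}}+\ind_{\{3y+z<5x\}}\\
&+\ind_{\{y+3z<5x\}}+\ind_{\{3y+3z<5x\}}-e,
\end{align*}
where $e$ is the total number of exits in $(0,x)\cup(3,3x)$.

In case (a) no rival lies in that set, so $e=0$.

In case (b) only $y$ and $3y$ lie in it. The bid $y$ is not an exit for $(y,3z)$, because $3z>4y$. The bid $3y$ is not an exit for $(z,3y)$, because $z<3y<\frac52z$. So $e\leq2$. The second and third indicators equal $1$, since $3y+z<y+3z<5x$.
\end{proof}

Let $\sigma_1,\dots,\sigma_N\in\cO$ have bases $\lambda_1,\dots,\lambda_N$. For $x\in[1,3]$, put
\[
V_i(x)=\sum_{\{j,k\}\not\ni i}\big[g(x;\sigma_j,\sigma_k)+g(3x;\sigma_j,\sigma_k)\big],
\]
where the sum runs over the pairs of distinct rivals of $i$. Each $V_i$ is continuous, because the rivals' strategies are atomless.

\begin{lemma}\label{lem:reduced}
For every $N\geq3$ there is $\gamma>0$ such that, for every profile of paired strategies, some firm $i$ satisfies $\max V_i\geq\int V_i\,d\lambda_i+\gamma$.
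\end{lemma}

\begin{proof}
Suppose not. Then there is a sequence of profiles with $\max V_i\leq\int V_i\,d\lambda_i+r$ for all $i$, where $r>0$ and $r\to0$.

\medskip\noindent\textbf{Step 1: the top pair is nearly optimal for some firm.}
Choose $s$ with $\sum_j\lambda_j[s,3]=\sqrt r$. Some firm $a$ has $\lambda_a[s,3]\geq\sqrt r/N$. Hence some $x\in[s,3]$ satisfies $V_a(x)\geq\max V_a-N\sqrt r$. Applying Lemma~\ref{lem:mono} to the moves from $x$ to $3$ and from $3x$ to $9$, we get
\[
V_a(3)\geq\max V_a-2N\sqrt r .
\]

Pass to a subsequence along which $a$ is fixed and each $\lambda_j$ converges weakly to a measure $\lambda_j^\star$, which may have atoms. Let the $Y_j$ be independent with laws $\lambda_j$. For each fixed $x\in[1,3]$,
\begin{align}\label{eq:ED}
\sum_{\{j,k\}\not\ni a}\Ex\, D_x(Y_j,Y_k)=4\big(V_a(x)-V_a(3)\big)\leq o(1).
\end{align}
The exceptional lines of Lemma~\ref{lem:D} have probability zero. Its conditions are strict inequalities, so the portmanteau theorem applies to them.

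\medskip\noindent\textbf{Step 2: only one configuration of limits is possible.}
Let $m$ be the smallest point of $\bigcup_{l\neq a}\supp\lambda_l^\star$, and choose $j\neq a$ with $m\in\supp\lambda_j^\star$. Take $x=1$ if $m=1$, and any $x\in(1,m)$ otherwise. With probability tending to $1$, we have $Y_l>x$ for all $l\neq a$.

Let $k\notin\{a,j\}$ and $z\in\supp\lambda_k^\star$. By \eqref{eq:ED}, the point $(m,z)$ satisfies neither of the two conditions in Lemma~\ref{lem:D}(a) that give $D_x\geq1$. Let $x\uparrow m$ if $m>1$. The failure of the first condition gives $z\geq2m$. Since $m+z\leq m+3<5m$, the failure of the second gives $5z-m\leq9$. Hence
\[
9m\leq5z-m\leq9,
\]
so $m=1$ and $z=2$. We have shown that
\begin{align}\label{eq:last}
1\in\supp\lambda_j^\star,\qquad\lambda_k^\star\{2\}=1\quad\text{for all }k\notin\{a,j\}.
\end{align}

\medskip\noindent\textbf{Step 3: this configuration is impossible too.}
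Let $1<x<2$. By Lemma~\ref{lem:D}(a), the pairs not containing $j$ contribute at least $-o(1)$ to \eqref{eq:ED}. For each of the other $N-2\geq1$ pairs, $(Y_j,Y_k)$ converges in law to $(Y,2)$, where $Y$ has law $\lambda_j^\star$.

First take $x=\frac32-\eta$ with $\eta>0$ small. At a point $(y,2)$, part (b) of Lemma~\ref{lem:D} applies if $y<\frac32-5\eta$. Part (a) applies if $y>x$, and gives $D_x\geq1$ if also $y<\frac{11}6-\frac53\eta$. So \eqref{eq:ED} yields
\[
\lambda_j^\star\big(\tfrac32-\eta,\ \tfrac{11}6-\tfrac53\eta\big)\leq8\,\lambda_j^\star\big[\tfrac32-5\eta,\ \tfrac32-\eta\big].
\]
The right side tends to $0$ with $\eta$. Therefore $\lambda_j^\star[\frac32,\frac{11}6)=0$.

Now take $x=1.82<\frac{11}6$. Almost every $y$ satisfies $y<\frac32$, where part (b) applies, or $y>x$, where part (a) applies. Part (b) gives $D_x\geq1$ when $3y+6<9.1$, that is, when $y<\frac{31}{30}$. So \eqref{eq:ED} yields $\lambda_j^\star[1,\frac{31}{30})=0$. This contradicts \eqref{eq:last}.
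\end{proof}

\subsection{Non-Existence Result for $N\geq3$}

\begin{theorem}\label{thm:main}
For every $N\geq3$ there are $p_N>0$ and $\kappa_N>0$ such that, for $0<p<p_N$, the game $\Gamma(N,p)$ has no $\kappa_Np^2$-equilibrium. In particular, it has no Nash equilibrium in mixed strategies.
\end{theorem}

\begin{proof}
Otherwise there is a sequence $p\to0$ with $o(p^2)$-equilibria $(\mu_1,\dots,\mu_N)$. Put
\[
\varepsilon=\frac p{1-p},\qquad K(x,y)=g(x;y)-\tfrac12,\qquad U_i(x)=\sum_{\{j,k\}\not\ni i}g(x;\mu_j,\mu_k).
\]
We extend $K$ and $U_i$ to mixed strategies by taking expectations. By \eqref{eq:Wi}, uniformly in $x$,
\[
\frac{W_i(x)}{\varepsilon(1-p)^{N-1}}=\frac1\varepsilon+\frac{N-1}2+\sum_{j\neq i}K(x,\mu_j)+\varepsilon U_i(x)+O(\varepsilon^2).
\]

Since $K$ is antisymmetric, $\sum_i\sum_{j\neq i}K(\mu_i,\mu_j)=0$. Since each triple of firms has one winner, $\sum_iU_i(\mu_i)=\binom N3$. Adding the equilibrium conditions of all firms, we obtain
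\begin{align}\label{eq:sum}
\sum_i\sum_{j\neq i}K(\tau_i,\mu_j)+\varepsilon\sum_iU_i(\tau_i)\leq\varepsilon\binom N3+o(\varepsilon),
\end{align}
uniformly over all strategies $\tau_1,\dots,\tau_N$.

\medskip\noindent\textbf{Step 1: each $\mu_j$ is close to a paired strategy.}
Let $\nu_i=\frac1{N-1}\sum_{j\neq i}\mu_j$. In \eqref{eq:sum}, let $\tau_i$ be a pure bid $x$ and let the other deviations be paired. By Lemma~\ref{lem:opt},
\[
\sup_xg(x;\nu_i)\leq\tfrac12+o(1).
\]
So $\nu_i$ is a symmetric $o(1)$-equilibrium for $\pi_1=1$. By Lemmas~\ref{lem:atoms} and~\ref{lem:support}, its largest atom and its mass on $[-b,1]$ tend to $0$. The same then holds for each $\mu_j$.

By \eqref{eq:two}, uniformly for $x\in[1,3]$,
\[
g(x;\nu_i)=\nu_i(x,3x]+o(1),\qquad g(3x;\nu_i)=1-\nu_i(x,3x]+o(1).
\]
Thus $\nu_i(x,3x]=\frac12+o(1)$. Since $\mu_j=\sum_i\nu_i-(N-1)\nu_j$, the distribution function $F_j$ of $\mu_j$ satisfies
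\begin{align}\label{eq:period}
F_j(3x)=F_j(x)+\tfrac12+o(1)\qquad\text{uniformly for }x\in[1,3].
\end{align}

On $[1,3]$, the function $2F_j$ rises from $o(1)$ to $1+o(1)$ with jumps of size $o(1)$. It is therefore uniformly within $o(1)$ of the distribution function of an atomless law $\lambda_j$ on $[1,3]$. Let $\sigma_j$ be the paired strategy with base $\lambda_j$. By \eqref{eq:period}, the distribution functions of $\mu_j$ and $\sigma_j$ differ uniformly by $o(1)$.

\medskip\noindent\textbf{Step 2: passage to the tenders with three bids.}
For fixed $x$ and $z$, the map $y\mapsto g(x;y,z)$ is a step function with at most five break points. These occur where $y$ equals $x$ or $z$, or where $T$ equals one of the three bids. Hence $U_i$ is uniformly within $o(1)$ of
\[
\widetilde U_i(x)=\sum_{\{j,k\}\not\ni i}g(x;\sigma_j,\sigma_k).
\]

In \eqref{eq:sum}, take any $\tau_i\in\cO$, and take $\tau_j=\sigma_j$ for $j\neq i$. The terms in $K$ are nonnegative by Lemma~\ref{lem:opt}, and $\sum_j\widetilde U_j(\sigma_j)=\binom N3$. Dividing by $\varepsilon$ gives
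\[
\sup_{\tau\in\cO}\widetilde U_i(\tau)\leq\widetilde U_i(\sigma_i)+o(1)\qquad\text{for every }i.
\]
The left side equals $\frac12\max V_i$, and $\widetilde U_i(\sigma_i)=\frac12\int V_i\,d\lambda_i$. This contradicts Lemma~\ref{lem:reduced}.
\end{proof}

For a large pool of firms, the explicit range of Theorem~\ref{thm:sym} extends to asymmetric profiles.

\begin{corollary}\label{cor:pool}
For every $0<\theta<\frac12\ln2$ there is $\delta>0$ such that $\Gamma(N,\theta/N)$ has no $\delta$-equilibrium when $N$ is large enough.
\end{corollary}

\begin{proof}
Let $\pi$ be the Poisson law with mean $\theta$. Then $M/\pi_1=e^\theta\in(1,\sqrt2)$. By Theorem~\ref{thm:sym}, there is $\delta>0$ such that $\pi$ has no symmetric $2\delta$-equilibrium.

Let $p=\theta/N$, let $(\mu_j)$ be a $\delta$-equilibrium of $\Gamma(N,p)$, and put $\mu=\frac1N\sum_j\mu_j$. Suppose that each firm $j$ submitted a Poisson number of independent bids from $\mu_j$, with mean $p$. Together these would be a Poisson number of independent bids from $\mu$, with mean $\theta$.

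A Bernoulli and a Poisson variable of mean $p$ can be coupled to differ with probability at most $p^2$. The Poisson variable of firm $i$ is nonzero with probability at most $p$. So the payoff $W$ associated with $\pi$ and $\mu$ satisfies $|W-W_i|\leq(\theta^2+\theta)/N$ for every $i$. Averaging the equilibrium conditions over $i$ gives
\[
\sup W\leq\int W\,d\mu+\delta+\frac{2(\theta^2+\theta)}N,
\]
which is impossible for large $N$.
\end{proof}

\section{The $N$-Player Version with Costs}\label{sec:cost}

The obstruction above relies on the reference price being an exact function of the competing bids. We now show that a firm which cannot compete can remove it by randomizing its losing bid.

We use the model of \citet{Riane2}. All $N$ firms take part. Firm $i$ has a known cost $C_i\in[A,B]$ and, if it wins, earns its price minus $C_i$. Put $c_i=9(E-C_i)/(E-A)$. Up to a positive factor, its payoff is $(c_i-u_i)\,g(u_i;\mathbf u_{-i})$.

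Losing bids, possibly below cost, are already used by \citet{Riane2} to reduce the game to two competitors. Here they serve as noise, and any number of firms may compete. As in \citet{JS}, we first let the sharing of ties be endogenous and then show that it does not matter.

\begin{theorem}\textup{\textbf{\citep{SZ}}}\label{thm:SZ}
Let $S_1,\dots,S_k$ be compact metric spaces. Let $Q$ be a bounded upper hemicontinuous correspondence from $\prod_iS_i$ to $\mathbb R^k$ with nonempty, convex and compact values. Then $Q$ has a Borel selection $q$ such that the game with payoffs $q$ has a mixed Nash equilibrium.
\end{theorem}

\begin{theorem}\label{thm:cost}
Suppose that at least two costs are at most $E$ and at least one cost exceeds $E$. Then the game with costs has a Nash equilibrium in mixed strategies.
\end{theorem}

\begin{proof}
Call firm $i$ an \emph{insider} if $c_i\geq0$, and an \emph{outsider} otherwise. Choose $\eta\in(0,b/2]$ with $c_i<-\eta$ for every outsider. Let the outsiders bid independently and uniformly on $(-2\eta,-\eta)$, and restrict each insider $i$ to $S_i=[-\eta,c_i]$.

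\medskip\noindent\textbf{Step 1: only the insiders' game matters.}
Against such rivals, a bid $u\leq-\eta$ is ineligible by \eqref{eq:elig}, since the rival bids add up to at least $-2(N-1)\eta$. A bid $u<-\eta$ is also not the largest, because every firm has an insider among its rivals. Such a bid therefore loses.

So the outsiders never win, and none of them can win with a positive margin. An insider earns at most $0$ outside $S_i$ and at least $0$ inside it. It suffices to find an equilibrium of the game among the insiders.

\medskip\noindent\textbf{Step 2: endogenous sharing.}
For a profile $\mathbf u$ of the insiders, let $\rho(y;\mathbf u)$ be the probability that the winning bid equals $y$. Define
\[
Q(\mathbf u)=\Big\{\big((c_i-u_i)s_i\big)_i:\ s_i\geq0,\ \sum_{i:\,u_i=y}s_i=\rho(y;\mathbf u)\ \text{ for all }y\Big\}.
\]
Given $\mathbf u$, the variable $T$ is atomless, so almost surely it differs from every $u_i$. A small change in $\mathbf u$ then keeps the winner in the same group of tied firms. By dominated convergence, the total winning probability of each such group is continuous at $\mathbf u$. Hence $Q$ has a closed graph, and Theorem~\ref{thm:SZ} applies.

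Let $(\mu_i)$ be the resulting equilibrium and $v_i\geq0$ its payoffs. Let $\widetilde G_i(y)$ and $G_i(y)$ be the expected payoffs of the bid $y$ under the selection $q$ and under the fair lottery. They coincide unless $y$ is an atom of a rival. We must show that $G_i\leq v_i$ on $S_i$, with equality $\mu_i$-almost everywhere.

\medskip\noindent\textbf{Step 3: no bid earns more than $v_i$.}
Suppose that firm $i$ bids $y$. Let $\omega_i$ be the probability that it wins alone. Let $\beta_i^-$ be the probability that it ties for the win with $y>T$, and $\beta_i^+$ the probability that it does so with $y<T$.

The winning probability of a bid $y'$ tends to $\omega_i+\beta_i^-$ as $y'\uparrow y$, and to $\omega_i+\beta_i^+$ as $y'\downarrow y$. Taking $y'$ outside the atoms of the rivals, we get for $-\eta<y<c_i$
\begin{align}\label{eq:dev}
v_i\geq(c_i-y)\Big(\omega_i+\frac{\beta_i^-+\beta_i^+}2\Big)\geq G_i(y).
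\end{align}
At $y=-\eta$ we have $\beta_i^-=0$, so the limit from the right suffices. At $y=c_i$ we have $G_i(y)=0\leq v_i$.

\medskip\noindent\textbf{Step 4: the bids that are used earn $v_i$.}
We have $\widetilde G_i=v_i$ almost everywhere for $\mu_i$, and $\widetilde G_i=G_i$ outside a countable set. So only the atoms of $\mu_i$ need attention. Fix $y$, and let $I$ be the set of insiders with an atom at $y$.

If $i\in I$ and $y=c_i$, then $v_i=0=G_i(y)$. Slightly smaller bids have a positive margin, so $\omega_i=\beta_i^-=0$. Also $\beta_i^+=0$, because some bid is eligible when $y\geq0$. Thus, almost surely, firm $i$ does not hold a winning bid equal to $y$.

Let $I'=\{i\in I:y<c_i\}$. The probability that the winning bid equals $y$ is shared among the firms of $I'$ under both rules. Therefore
\[
\sum_{i\in I'}\mu_i\{y\}\frac{G_i(y)}{c_i-y}=\sum_{i\in I'}\mu_i\{y\}\frac{\widetilde G_i(y)}{c_i-y}=\sum_{i\in I'}\mu_i\{y\}\frac{v_i}{c_i-y}.
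\]
By Step 3, this forces $G_i(y)=v_i$ for every $i\in I'$.
\end{proof}

\end{document}
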